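# The Welfare Limits of Community Rating under Monopoly: A Sharp Factor of Two for CARA Utility and Bounds for General Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare community rating, understood as one voluntary contract for everybody, with the menu of an unregulated insurer in Stiglitz's (1977) monopoly model. The distribution of the probability of damage is arbitrary. With CARA utility, and as long as the insurer sets the premiums, no restriction on indemnities or on the number of contracts can more than double social welfare. The factor 2 is sharp at every level of risk aversion. For any smooth risk-averse utility, an explicit factor independent of the distribution bounds the gain from any single contract that avoids a deficit. This factor is sharp for CARA utility and tends to 4 for small losses. Welfare losses have no such bound: when the insurer sets the premiums, the best choice of $n$ permitted indemnities can retain an arbitrarily small share of unregulated welfare.

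## 1. Introduction

A monopolist insurer who may design a menu of contracts can sort policyholders by risk without observing it. Braouezec and Cagnol [6] conclude that pure community rating must limit the insurer to one contract, and they study that regime in the model of Stiglitz [17]. They propose that a regulator choose the indemnity and leave the premium to the insurer. For Constant Absolute Risk Aversion (CARA) utility and Beta distributed risks, they find numerically that the regulator would raise the indemnity. They close by asking what happens to social welfare when the insurer is allowed a given number of contracts instead of one.

Behind this question lies a more basic one: how much can be gained, or lost, by restricting the menu at all? A menu under-insures low risks in order to charge more to high risks. A single contract removes this screening, but it may exclude the low risks altogether. The present paper bounds the net effect, with no assumption on the distribution of risks. Throughout, insurance is voluntary and unsubsidized, and social welfare is willingness-to-pay less the cost of claims, as in [6]. We call the unregulated outcome *laissez-faire*.

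Our main result concerns CARA utility (Theorem 1). Let the regulator specify any closed set of permitted indemnities, and let the insurer price them. This covers community rating, the regulation proposed in [6], coverage tiers, minimum coverage standards and caps on the number of contracts. Welfare is then at most twice its laissez-faire level. For every level of risk aversion, a single regulated indemnity approaches this bound for suitable distributions.

Our second result allows any smooth risk-averse utility and lets the regulator set the premium too (Theorem 2). A single contract that avoids a deficit yields at most $\Gamma$ times laissez-faire welfare, where $\Gamma$ is explicit and does not depend on the distribution. This holds even if the unregulated insurer also prices on observable risk classes. The constant is exact for CARA utility. For every utility it tends to 4 as the loss becomes small, and this limit is sharp.

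There is no bound in the other direction. For every such utility and every $n$, there are distributions for which any $n$ permitted indemnities, priced by the insurer, lose nearly all of laissez-faire welfare (Theorem 3). We also answer the closing question of [6] at the level of general distributions (Theorem 4). Across CARA economies, moving from one contract to $n\ge2$ contracts can multiply or divide welfare by an arbitrarily large factor. Removing the cap entirely can divide it by at most 2.

Section 2 reviews related work and Section 3 sets out the model. Sections 4 and 5 contain the upper bounds, and Section 6 studies the number of contracts. Most proofs are in the two appendices.

## 2. Brief Literature Review

*Monopoly without Regulation.* The optimal menu is studied by Stiglitz [17] and by Chade and Schlee [8]. We use the description of contracts in utility units found in [8]. Hendren [10] characterizes when no trade is possible, and the margin of Section 5 measures by how much his no-trade condition fails. Gottlieb and Moreira [9] compare monopoly with competition. Pricing coverage one increment at a time, as we do under CARA utility, is the demand-profile method of Wilson [18], applied to insurance by Chade, Marone, Starc and Swinkels [7]. The inequalities that hold inside a pooled group of types are the ironing conditions of [14] and [15].

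*Regulation of Contracts.* Quality regulation of a monopolist goes back to Spence [16] and, with screening, to Besanko, Donnenfeld and White [4]. Levy and Veiga [11] study coverage regulation in competitive insurance markets. Marone and Sabety [13] ask when a planner should offer a choice of coverage. Bhaskar, McClellan and Sadler [5] study a regulator who restricts whole menus, premiums included.

*Bounds on Price Discrimination.* For third-degree discrimination, Malueg [12] bounds the welfare ratio and [2] bounds the profit ratio, both under restrictions on demand. The outcomes of segmentation are characterized in [1], and its interaction with screening is studied in [3]. Our examples adapt the equal-profit distributions familiar from this literature. We know of no earlier distribution-free bound on the welfare effect of restricting the menu in Stiglitz's model.

## 3. A Model of Community Rating and Menus

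### 3.1. Assumptions and Discussion

Each agent has wealth $W_0$ and suffers a loss $L$ with a privately known probability $\theta$. Types follow an arbitrary Borel probability measure $\mu$ on $[0,1]$, and $Q(t)=\mu([t,1])$. The common utility $U$ is of class $\mathcal C^2$ on $[W_0-L,W_0]$, with $U'>0$ and $U''<0$. We normalize $U'(W_0)=1$ and set

$$K=U'(W_0-L)>1 .$$

Let $\lambda(W)=-U''(W)/U'(W)$, and let $\lambda_-$ and $\lambda_+$ be its minimum and maximum. Under CARA utility, $\lambda$ is constant and $K=e^{\lambda L}$.

A contract $C=(P,R)$ has a premium $P$ and an indemnity $R$, with $0\le P\le R\le L$. It gives agent $\theta$ the expected utility

$$V(\theta,C)=\theta U(W_0-L+R-P)+(1-\theta)U(W_0-P).$$

The null contract is written $0$. The willingness-to-pay $\bar P(\theta,R)$ is the premium at which agent $\theta$ is indifferent between indemnity $R$ and no insurance.

An *allocation* assigns a contract $C(\theta)=(P(\theta),R(\theta))$ to each $\theta\in[0,1]$, so that each type weakly prefers her contract to $0$ and to the contract of any other type. Its profit and social welfare are

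$$\Pi=\int\big(P(\theta)-\theta R(\theta)\big)\,d\mu,\qquad \mathrm{SW}=\int\big(\bar P(\theta,R(\theta))-\theta R(\theta)\big)\,d\mu .$$

**Definition 1.** *Let $\mathcal S\subset[0,L]$ be closed and contain $0$. An allocation is $\mathcal S$-optimal if it maximizes $\Pi$ among allocations whose indemnities lie in $\mathcal S$. Laissez-faire is the case $\mathcal S=[0,L]$, and its welfare is denoted $\mathrm{SW}_\infty$. We write $\mathrm{SW}_n$ for the welfare of an allocation that maximizes $\Pi$ among those with at most $n$ non-null contracts.*

The regulated regime of [6] is $\mathcal S=\{0,R\}$, and the unregulated one yields $\mathrm{SW}_1$. An optimum under a cap of $n$ contracts is $\mathcal S$-optimal when $\mathcal S$ consists of $0$ and the indemnities it uses. If there are several optima, our statements hold for every selection.

### 3.2. Indifference Curves and Thresholds

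Define

$$p(\theta,k)=\frac{\theta k}{1+\theta(k-1)},\qquad v(\theta,k)=p(\theta,k)-\theta=\frac{\theta(1-\theta)(k-1)}{1+\theta(k-1)} .$$

The indifference curves of agent $\theta$ have slope $dP/dR=p(\theta,k(P,R))$, where

$$k(P,R)=\frac{U'(W_0-L+R-P)}{U'(W_0-P)}\in\big[e^{\lambda_-(L-R)},K\big].\tag{1}$$

A contract can also be described in utility units:

$$a=U(W_0)-U(W_0-P),\qquad b=U(W_0-L+R-P)-U(W_0-L),\qquad m=a+b .$$

Contracts correspond to pairs $a,b\ge0$ with $m\le\bar m:=U(W_0)-U(W_0-L)$.

**Fact 1.** *(i) Allocations correspond to nondecreasing functions $m:[0,1]\to[0,\bar m]$ through*

$$u(\theta)=\int_0^\theta m,\qquad a=\theta m-u,\qquad b=u+(1-\theta)m .$$

*Premiums and indemnities are nondecreasing in $\theta$, and the optima of Definition 1 exist.*

*(ii) An allocation with finitely many contracts is described by indemnities $0=R_0\le R_1\le\dots\le R_n$ and intervals $G_1\supset\dots\supset G_n$ of the form $[t_i,1]$ or $(t_i,1]$. The agents in $G_i$ buy the increment from $R_{i-1}$ to $R_i$. Premiums make $t_i$ indifferent between $C_{i-1}$ and $C_i$, with $C_0=0$. Conversely, any such data define an allocation.*

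*Proof —* We have $V(\theta,C)-V(\theta,0)=\theta m-a$. The incentive constraints therefore say that the agent's gain $u$ is convex with subgradient $m$. Participation of type $0$ forces $u(0)=0$. Both $a(\theta)=\int_0^\theta(m(\theta)-m(s))\,ds$ and $b(\theta)=\int_0^1\min(m(s),m(\theta))\,ds$ are nondecreasing. Existence follows from Helly's selection theorem and dominated convergence. Part (ii) is the case of a step function $m$. □

Suppose one unit of indemnity is sold to the segment $[t,1]$ at the price $p(t,k)$. The resulting profit and welfare are

$$\pi(t,k)=\int_{[t,1]}\big(p(t,k)-\theta\big)\,d\mu,\qquad \omega(t,k)=\int_{[t,1]}v(\theta,k)\,d\mu\qquad(k\ge1).$$

Both functions are left-continuous in $t$, and their right limits are lower by $\mu(\{t\})v(t,k)\ge0$. So they are upper semicontinuous in $t$, as are their integrals over $k$. Also $\pi(0,k)\le0=\pi(1,k)$. Let $t(k)>0$ be the largest maximizer of $\pi(\cdot,k)$, and put $\omega^*(k)=\omega(t(k),k)$.

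**Fact 2.** *(i) For $0<t<t'\le1$, the ratio $[\pi(t,k)-\pi(t',k)]/p(t,k)$ is nondecreasing in $k$, and strictly increasing if $\mu([t,t'))>0$. In particular, $t(k)$ is nonincreasing.*

*(ii) For all but countably many $k$, every maximizer $t$ of $\pi(\cdot,k)$ satisfies $\omega(t,k)=\omega^*(k)$.*

*Proof —* The ratio equals

$$Q(t)-Q(t')\frac{p(t',k)}{p(t,k)}-\frac1{p(t,k)}\int_{[t,t')}\theta\,d\mu ,$$

and both fractions strictly decrease in $k$. This gives (i).

For (ii), the case $\mu=\delta_0$ is trivial, and otherwise $0$ is never a maximizer. If $k<k'$ have maximizers $t$ and $t'$, then (i) gives $Q(t)\le Q(t')$. The intervals spanned by $Q$ over the maximizers at different $k$ thus have disjoint interiors. All but countably many are single points, and then the maximizers serve the same agents up to a null set. □

## 4. Coverage Regulation under CARA Utility

### 4.1. Layers of Coverage

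Under CARA utility, (1) does not depend on the premium. With $k_x=e^{\lambda(L-x)}$, we have $\bar P(\theta,R)=\int_0^Rp(\theta,k_x)\,dx$. An indemnity is thus a stack of *layers* $x\in[0,R]$, and the first layers are the most valuable.

Given an allocation, let $t_x=\inf\{\theta:R(\theta)>x\}$, with $\inf\emptyset=1$. A *gap* of $\mathcal S$ is a connected component of $[0,\max\mathcal S]\setminus\mathcal S$.

**Lemma 1.** *Assume CARA utility. Every $\mathcal S$-optimal allocation has $\mathrm{SW}=\int_0^L\omega(t_x,k_x)\,dx$. For almost every $x\in\mathcal S$, the threshold $t_x$ maximizes $\pi(\cdot,k_x)$. On each gap $I$, it is constant and maximizes $\int_I\pi(\cdot,k_x)\,dx$. In particular, $\mathrm{SW}_\infty=\int_0^L\omega^*(k_x)\,dx$.*

Regulation therefore forces the insurer to sell the layers of each gap as a block.

### 4.2. The Welfare of One Block

Fix $1\le k_-<k_+$ and write $\langle f\rangle=\int_{k_-}^{k_+}f(k)\,dk/k$.

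If a whole block is worth selling to a group of agents, one expects an unregulated insurer to sell them at least its more valuable half. The difficulty is that the regulated threshold is optimal only in the aggregate. The block need not be worth selling to each group that buys it. The next lemma converts each group's contribution to profit into a statement about its welfare, at a controlled rate. The rate involves

$$g(\theta,k)=\frac1{k(k-1)}+\frac{\theta}{1+\theta(k-1)},$$

which increases in $\theta$ and decreases in $k>1$.

**Lemma 2.** *Let $0<t_1<t_2\le1$ with $\mu([t_1,t_2))>0$, and let $\kappa\in(k_-,k_+]$. Assume that $t_1$ and $t_2$ both maximize $\pi(\cdot,\kappa)$ over $[t_1,t_2]$. Put*

$$D=\big\langle\pi(t_1,k)-\pi(t_2,k)\big\rangle,\qquad \Omega=\big\langle\operatorname{sgn}(k-\kappa)\,[\omega(t_1,k)-\omega(t_2,k)]\big\rangle .$$

*Then $D\le\frac12(k_+-k_-)\,\gamma\,\Omega$ for some $\gamma\in[g(t_1,\kappa),g(t_2,\kappa)]$.*

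In the application, laissez-faire sells the group $[t_1,t_2)$ the layers with $k>\kappa$. Thus $\Omega$ is the welfare the group keeps less the welfare it loses. Riskier groups have a lower $\kappa$, so the rates $\gamma$ increase from one group to the next. A summation by parts then gives the following.

**Lemma 3.** *If $t^*$ maximizes $t\mapsto\langle\pi(t,k)\rangle$, then $\langle\omega(t^*,k)\rangle\le2\langle\omega^*\rangle$.*

### 4.3. The Factor of Two

**Theorem 1.** *Assume CARA utility. For every distribution $\mu$ and every closed set $\mathcal S\ni0$ of permitted indemnities, every $\mathcal S$-optimal allocation satisfies*

$$\mathrm{SW}\le2\,\mathrm{SW}_\infty .$$

*For each $\lambda$ and $L$, the constant 2 cannot be lowered, even for sets $\mathcal S=\{0,R\}$.*

*Proof —* By Lemma 1 and Fact 2, almost every layer in $\mathcal S$ yields the same welfare as under laissez-faire. Layers above $\max\mathcal S$ yield nothing. Since $|dx|=dk/(\lambda k)$, Lemma 3 shows that each gap yields at most twice its laissez-faire welfare. Adding up proves the bound. Sharpness is Proposition 1(i) below. □

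## 5. General Utility and Regulated Premiums

### 5.1. The Margin on the First Unit of Coverage

Without CARA utility, the price of one layer affects the demand for the others. We compare regimes instead through a single number,

$$M(\mu)=\max_{t\in[0,1]}\pi(t,K).$$

This is the largest profit per unit of indemnity on a very small contract. It vanishes when the no-trade condition of [10] holds. Define

$$\Phi=1-\frac{\lambda_-L}{e^{\lambda_-L}-1},\qquad \Gamma=2\,\frac{\lambda_+}{\lambda_-}\,\frac{K-1}{\Phi}.$$

**Lemma 4.** *Laissez-faire satisfies $\mathrm{SW}_\infty\ge\Phi M(\mu)/\lambda_+$.*

**Lemma 5.** *We have $\mathrm{SW}\le2(K-1)M(\mu)/\lambda_-$ in each of the following cases:*

*(a) the allocation has a single non-null contract and $\Pi\ge0$;*

*(b) absolute risk aversion is nonincreasing, $\mathcal S$ is finite, and the allocation is $\mathcal S$-optimal.*

**Theorem 2.** *For every utility of Section 3.1 and every $\mu$, the allocations in cases (a) and (b) of Lemma 5 satisfy*

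$$\mathrm{SW}\le\Gamma\,\mathrm{SW}_\infty .$$

*The bound also holds if the laissez-faire insurer observes a finite partition into risk classes and offers each class its own menu.*

*Proof —* The first claim combines Lemmas 4 and 5. For the second, write $\mu=\sum_j\nu_j\mu_j$, where class $j$ has share $\nu_j$ and distribution $\mu_j$. As $M$ is a maximum of linear functions of $\mu$, we have $M(\mu)\le\sum_j\nu_jM(\mu_j)$. Apply Lemma 4 to each class. □

Case (a) does not assume profit maximization. It includes premium caps, average cost pricing, and a public insurer with a balanced budget.

### 5.2. Sharpness of the Bounds

Put $\psi(R)=U(W_0-L+R)-U(W_0-L)$ and $\varphi(R)=\psi(R)-R$.

**Proposition 1.** *Fix $U$, $W_0$ and $L$, and let $\mu$ range over finitely supported distributions. The supremum of $\mathrm{SW}/\mathrm{SW}_\infty$ is*

*(i) at least $2$ over $\{0,R\}$-optimal allocations, $R\in(0,L]$;*

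*(ii) at least $2(K-1)^2/[\lambda(W_0-L)\,\varphi(L)]$ over single contracts with $\Pi\ge0$;*

*(iii) infinite over allocations with two contracts and $\Pi\ge0$.*

*Moreover, the supremum in (i) is unbounded as $U$, $W_0$ and $L$ vary, even among utilities with decreasing absolute risk aversion.*

For CARA utility, $\lambda\varphi(L)=K-1-\ln K$. The lower bound in (ii) then equals $\Gamma$, so the exact constant in case (a) is

$$\Gamma=\frac{2(K-1)^2}{K-1-\ln K}.$$

For any fixed $U$ and $W_0$, as $L\to0$ we have $K-1\sim\lambda(W_0)L$, $\Phi\sim\lambda(W_0)L/2$ and $\varphi(L)\sim\lambda(W_0)L^2/2$. Hence $\Gamma$ and the lower bound in (ii) both tend to 4.

Part (iii) shows that case (a) does not extend to two contracts, because the profit on one can finance the other. The last assertion shows that Theorem 1 does not extend to all utilities.

## 6. Should the Number of Contracts be Limited?

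The bounded gains above come with unbounded possible losses, even if the regulator knows $\mu$ and chooses the indemnities optimally.

**Theorem 3.** *Fix $U$, $W_0$, $L$, an integer $n\ge1$ and $\varepsilon>0$. There is a finitely supported $\mu$ such that $\mathrm{SW}<\varepsilon\,\mathrm{SW}_\infty$ for every set $\mathcal S$ with at most $n$ positive elements and every $\mathcal S$-optimal allocation.*

We now let the insurer choose the indemnities and compare $n$ contracts with one.

**Theorem 4.** *Fix an integer $n\ge2$.*

*(i) For every $U$, $W_0$ and $L$, the ratio $\mathrm{SW}_n/\mathrm{SW}_1$ is unbounded as $\mu$ varies.*

*(ii) Under CARA utility, the ratio $\mathrm{SW}_1/\mathrm{SW}_n$ is unbounded as $\lambda$ and $\mu$ vary.*

*(iii) Under CARA utility, the supremum of $\mathrm{SW}_1/\mathrm{SW}_\infty$ over $\lambda$ and $\mu$ is exactly 2.*

In the example behind (ii), a single contract covers everybody generously. With a few contracts, the insurer cuts the cheaper ones to what their lowest-risk buyers value, and all intermediate types are badly under-insured. With unlimited contracts, it pays to serve those types again. A partial relaxation of community rating can therefore be far worse than either keeping it or abolishing it.

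## 7. Conclusion

With CARA utility, restricting the coverage that a monopolist may offer can at most double welfare, and it can destroy nearly all of it. Regulating the premium of a single contract raises the ceiling, but the ceiling stays finite for each utility considered here. Unbounded gains become possible once regulated premiums allow one contract to subsidize another.

These are worst-case results. Our extremal distributions have finite support and small probabilities of damage, and we do not claim that the bounds are sharp within the Beta family of [6]. We have also not determined the exact constant for non-CARA utility when the insurer sets the premium. For one regulated indemnity, it lies between 2 and $\Gamma$.

## Appendix A. Proofs

**Proof of Lemma 1** — Under CARA utility, agent $\theta$ ranks contracts by $\bar P(\theta,R)-P$. By the envelope theorem, her surplus is

$$\int_0^\theta\partial_\theta\bar P(s,R(s))\,ds=\int_0^{R(\theta)}\big(p(\theta,k_x)-p(t_x,k_x)\big)\,dx .$$

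Hence

$$P(\theta)=\int_0^{R(\theta)}p(t_x,k_x)\,dx .\tag{A.1}$$

Fubini's theorem gives

$$\Pi=\int_0^L\big(\pi(t_x,k_x)-\delta_x\big)dx,\qquad \mathrm{SW}=\int_0^L\big(\omega(t_x,k_x)-\delta_x\big)dx .$$

Here $\delta_x=\mu(\{t_x\})v(t_x,k_x)$ if type $t_x$ does not buy layer $x$, and $\delta_x=0$ otherwise. If all indemnities lie in $\mathcal S$, then $t_x$ is constant on gaps and equals 1 above $\max\mathcal S$. Therefore

$$\Pi\le\int_{\mathcal S}\max_t\pi(t,k_x)\,dx+\sum_{\text{gaps }I}\max_t\int_I\pi(t,k_x)\,dx .\tag{A.2}$$

It suffices to show that this bound is attained, since equality forces $\delta_x=0$ almost everywhere and the stated maximizing properties.

Call the points of $\mathcal S$ and the gaps *cells*. On each cell, let $\hat t_x>0$ be the largest maximizer in (A.2). Suppose a cell had threshold $t$ and an earlier cell had threshold $t'>t$. Then $\pi(t,k_x)>\pi(t',k_x)$ somewhere in the later cell. By Fact 2 this holds throughout the earlier cell, a contradiction. So $\hat t_x$ is nondecreasing.

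Price each layer $x<\max\mathcal S$ at $p(\hat t_x,k_x)$, and give agent $\theta$ the layers with $\hat t_x\le\theta$. These are exactly the layers worth their price to her. They form an initial interval whose length lies in $\mathcal S$. This is an allocation, and it attains (A.2). □

**Proof of Lemma 2** — Put

$$\xi=\frac k\kappa-1,\qquad s=p(\theta,\kappa),\qquad s_i=p(t_i,\kappa),\qquad r=\frac1{\kappa-1}.$$

Then $\xi$ ranges over $[\xi_-,\xi_+]$ with $-1<\xi_-<0\le\xi_+$, and $dk/k=d\xi/(1+\xi)$. All integrals in $\xi$ are over this interval. Let $d=(\xi_+-\xi_-)/2=(k_+-k_-)/(2\kappa)$. Direct substitution gives

$$p(\theta,k)=\frac{s(1+\xi)}{1+s\xi},\qquad v(\theta,k)=v(\theta,\kappa)\,\frac{1+\xi+r\xi}{1+s\xi}.\tag{A.3}$$

Since $\omega(t,k)-\pi(t,k)=\int_t^1Q(\theta)\,\partial_\theta p(\theta,k)\,d\theta$, we have for $t\ge t_1$

$$\pi(t_1,k)-\pi(t,k)=\int_{[t_1,t)}v(\theta,k)\,d\mu-\int_{t_1}^tQ(\theta)\,\partial_\theta p(\theta,k)\,d\theta .\tag{A.4}$$

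At $k=\kappa$, this is nonnegative for $t\le t_2$ and zero for $t=t_2$.

Let $N=\int_{[t_1,t_2)}v(\theta,\kappa)\,d\mu>0$. Define three random variables on $[s_1,s_2]$:

- $X$ is the value of $s$ when $\theta$ has law $v(\theta,\kappa)\,d\mu/N$ on $[t_1,t_2)$.
- $Y$ has density $Q(\theta(s))/N$, which integrates to one by (A.4).
- $Z$ is uniform.

By (A.4), $X$ is stochastically smaller than $Y$. Since $Y$ has a nonincreasing density, it is stochastically smaller than $Z$. Finally, set

$$\mathcal J=\int\frac{\xi\,d\xi}{(1+s_1\xi)(1+s_2\xi)}=\mathbb E\int\frac{\xi\,d\xi}{(1+Z\xi)^2}.$$

*Claim 1:* $\mathcal J\le d\,\Omega/N$.

Let $h(s)=\int\operatorname{sgn}(\xi)(1+s\xi)^{-1}d\xi$. This function decreases, since $h'(s)=-\int|\xi|(1+s\xi)^{-2}d\xi$. By (A.3),

$$\frac\Omega N=\mathbb E\int\Big(\operatorname{sgn}\xi+\frac{r|\xi|}{1+\xi}\Big)\frac{d\xi}{1+X\xi}\ \ge\ \mathbb E\,h(X)\ \ge\ \mathbb E\,h(Z).$$

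It remains to show that $\int\xi(1+s\xi)^{-2}d\xi\le d\,h(s)$ for $s\in(0,1]$. Put $y_\pm=1+s\xi_\pm>0$ and $y=\sqrt{y_+y_-}$. Integration gives

$$d\,h(s)=\frac{y_+-y_-}{s^2}\ln y,\qquad \int\frac{\xi\,d\xi}{(1+s\xi)^2}=\frac{y_+-y_-}{s^2}\Big(\frac{\ln(y_+/y_-)}{y_+-y_-}-\frac1{y^2}\Big).$$

The logarithmic mean is at least the geometric mean. So the last bracket is at most $1/y-1/y^2\le1-1/y\le\ln y$, which proves the claim.

*Claim 2:* $D\le N\kappa\gamma\,\mathcal J$ for some $\gamma\in[g(t_1,\kappa),g(t_2,\kappa)]$.

Let $\Delta=\pi(t_1,k)-\pi(t_2,k)$, viewed as a function of $\xi$. By (A.3) and (A.4),

$$\frac\Delta N=\mathbb E\,\frac{1+\xi+r\xi}{1+X\xi}-\mathbb E\,\frac{1+\xi}{(1+Y\xi)^2},\qquad\text{so}\qquad \frac{\Delta'(0)}N=r+2\,\mathbb EY-\mathbb EX .$$

As $s_1\le\mathbb EX\le\mathbb EY\le(s_1+s_2)/2$, this number lies in $[r+s_1,r+s_2]$. Since $g(t_i,\kappa)=(r+s_i)/\kappa$, the number $\gamma=\Delta'(0)/(N\kappa)$ lies in the required interval.

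Put $a_i=Q(t_i)s_i(1-s_i)$ and $c=Q(t_1)s_1-Q(t_2)s_2$. The equality $\Delta(0)=0$ gives $c=\int_{[t_1,t_2)}\theta\,d\mu\ge0$. It also gives

$$\Delta=\xi\Big(\frac{a_1}{1+s_1\xi}-\frac{a_2}{1+s_2\xi}\Big)=\frac{(a_1-a_2)\,\xi(1+\xi)-c\,(1-s_1)(1-s_2)\,\xi^2}{(1+s_1\xi)(1+s_2\xi)} .$$

Here $a_1-a_2=\Delta'(0)$. Drop the nonpositive term and integrate against $d\xi/(1+\xi)$ to obtain the claim.

Together, the claims give $D\le\kappa\gamma d\,\Omega=\frac12(k_+-k_-)\gamma\Omega$. □

**Proof of Lemma 3** — *Step 1: finite support.* Let $\mu$ be carried by a finite set $\Theta$ containing $t^*$ and $1$. In this step we assume only that $\langle\pi(t^*,k)\rangle\ge\langle\pi(t,k)\rangle$ for $t\in\Theta\cap[t^*,1]$.

If $\mu([t^*,1))=0$, there is nothing to prove. Otherwise raise $t^*$ to the first atom in $[t^*,1)$. This leaves $\omega$ unchanged and does not lower $\pi$. If $t^*=0$, comparison with $t=1$ forces $\mu=\delta_0$, a trivial case. So we may assume that $t^*\in(0,1)$ is an atom.

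Let $\tilde t(k)$ be the largest maximizer of $\pi(\cdot,k)$ on $[t^*,1]$. It is an atom or equals 1, and it is nonincreasing by Fact 2. Since $\tilde t(k)\ge t(k)$, we have $\omega(\tilde t(k),k)\le\omega^*(k)$. Moreover $\tilde t(k_+)=t^*$. Otherwise, by Fact 2, $\tilde t(k_+)$ would be strictly better than $t^*$ at every $k<k_+$.

Let $t^*=\theta_1<\dots<\theta_l$ be the values of $\tilde t$ on $(k_-,k_+]$. Let $\kappa_j$ be the point at which it switches between $\theta_{j+1}$ and $\theta_j$. Then $k_+\ge\kappa_1\ge\dots\ge\kappa_{l-1}>k_-$. By continuity in $k$, both $\theta_j$ and $\theta_{j+1}$ maximize $\pi(\cdot,\kappa_j)$ on $[t^*,1]$.

Lemma 2 applies to $(\theta_j,\theta_{j+1},\kappa_j)$ and provides $D_j$, $\Omega_j$ and $\gamma_j$. We have

$$0<\gamma_j\le g(\theta_{j+1},\kappa_j)\le g(\theta_{j+1},\kappa_{j+1})\le\gamma_{j+1}.$$

Each partial sum $D_1+\dots+D_j=\langle\pi(t^*,k)-\pi(\theta_{j+1},k)\rangle$ is nonnegative. Summation by parts gives $\sum_jD_j/\gamma_j\ge0$, and hence $\sum_j\Omega_j\ge0$. Therefore

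$$2\langle\omega(\tilde t(k),k)\rangle-\langle\omega(t^*,k)\rangle=\sum_{j<l}\Omega_j+\langle\omega(\theta_l,k)\rangle\ge0 .$$

*Step 2: general $\mu$.* Let $\mu_n$ be obtained by rounding types down to the grid $\Theta_n=\{0,\frac1n,\dots,1\}\cup\{t^*\}$. For $t\in\Theta_n$ we have $\pi_n(t,k)=\pi(t,k)+\varepsilon_n(t)$. Here $\varepsilon_n(t)\in[0,1/n]$ is the total rounding on $[t,1]$, which is nonincreasing in $t$. So Step 1 applies to $\mu_n$. Also $\omega_n-\omega\to0$ uniformly on $\Theta_n\times[k_-,k_+]$.

Let $t_n(k)\in\Theta_n$ be the largest maximizer of $\pi_n(\cdot,k)$. By left-continuity, $\pi(t_n(k),k)\to\max_t\pi(t,k)$. By upper semicontinuity of $\pi$, every limit point of $t_n(k)$ maximizes $\pi(\cdot,k)$. Upper semicontinuity of $\omega$ and Fact 2(ii) then give $\limsup_n\omega_n(t_n(k),k)\le\omega^*(k)$ for almost every $k$. The integrands are bounded, so the reverse Fatou lemma completes the proof. □

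**Proof of Lemma 4** — Extend $U$ to a concave $\mathcal C^1$ function on $\mathbb R$, affine on each side of $[W_0-L,W_0]$. Write $\mathcal P(a)$ for the premium and $\mathcal B(b)$ for $R-P$. Their derivatives are

$$\tau_0=1/U'(W_0-P),\qquad \tau_1=1/U'(W_0-L+R-P).$$

By Fact 1, the profit on agent $\theta$ is $(1-\theta)\mathcal P(\theta m-u)-\theta\mathcal B(u+(1-\theta)m)$. It decreases in $u$. Its derivative in $m$ is $\theta(1-\theta)(\tau_0-\tau_1)$, which is nonpositive for $m\ge\bar m$. So replacing $m$ by $\min(m,\bar m)$ never lowers profit. The laissez-faire $m$ is therefore optimal among all bounded, nonnegative, nondecreasing functions.

The perturbations $(1\pm\varepsilon)m$ and $m+\varepsilon\mathbf 1_{[t,1]}$ now give

$$T:=\int(1-\theta)\tau_0\,a\,d\mu=\int\theta\tau_1\,b\,d\mu,\qquad \int_{[t,1]}\big[t(1-\theta)\tau_0-(1-t)\theta\tau_1\big]d\mu\le0 .$$

Let $\sigma=p(t,K)$, so that $\pi(t,K)=\int_{[t,1]}[\sigma(1-\theta)-(1-\sigma)\theta]\,d\mu$. Multiply the last inequality by $K/(1+t(K-1))$ and subtract:

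$$\pi(t,K)\le\int_{[t,1]}\big[\sigma(1-\theta)(1-\tau_0)+(1-\sigma)\theta(K\tau_1-1)\big]d\mu .$$

Integrating $-U''\le\lambda_+U'$ gives $1-\tau_0\le\lambda_+\tau_0a$ and $K\tau_1-1\le\lambda_+\tau_1b$. Hence $M(\mu)\le\lambda_+T$.

It remains to prove that $\mathrm{SW}_\infty\ge\Phi T$. Write $\lambda=\lambda_-$ and $\bar P=\bar P(\theta,R)$. Since $P\le\bar P$,

$$\tau_0a=\int_0^P\frac{U'(W_0-x)}{U'(W_0-P)}\,dx\le\frac{1-e^{-\lambda\bar P}}\lambda .$$

So it suffices to show that

$$\lambda(\bar P-\theta R)-\Phi\,(1-\theta)(1-e^{-\lambda\bar P})\ge0 .\tag{A.5}$$

The left side increases with $\bar P\ge0$. By (1), $\bar P\ge P_0:=\int_0^Rp(\theta,e^{\lambda(L-x)})\,dx$. It is thus enough to check (A.5) at $P_0$. With $K_0=e^{\lambda L}$ and $k=e^{\lambda(L-R)}$,

$$1-e^{-\lambda P_0}=\frac{\theta(K_0-k)}{1+\theta(K_0-1)},\qquad \lambda(P_0-\theta R)=\int_k^{K_0}\frac{\theta(1-\theta)(1-1/y)}{1+\theta(y-1)}\,dy .$$

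The denominator in the integral is at most $1+\theta(K_0-1)$. The mean of $1-1/y$ over $[k,K_0]$ is at least its mean over $[1,K_0]$, which is $\Phi$. This proves (A.5). □

**Proof of Lemma 5** — Use Fact 1(ii), with $\ell_i=R_i-R_{i-1}>0$. Let $\sigma_i(x)$, $0\le x\le\ell_i$, be the slope of the indifference curve of $t_i$ from $C_{i-1}$ to $C_i$, and let $\bar\sigma_i$ be its mean. Along this curve,

$$\frac{d\ln k}{dx}=-(1-\sigma_i)\,\lambda(W_0-L+R-P)-\sigma_i\,\lambda(W_0-P)\le-\lambda_- .$$

Hence $-\sigma_i'\ge\lambda_-\sigma_i(1-\sigma_i)$. Put

$$e_i=\int_{G_i}(\sigma_i(0)-\theta)\,d\mu,\qquad f_i=\int_{G_i}(\bar\sigma_i-\theta)\,d\mu .$$

Then $\Pi=\sum_i\ell_if_i$, $e_i\ge f_i$, and $e_1\le\pi(t_1,K)\le M(\mu)$.

*Claim 1:* $f_n\ge0$, and $f_i\ge e_{i+1}$ for $i<n$.

In case (a), this says only that $\Pi\ge0$. In case (b), $f_n\ge0$ because the insurer could withdraw the last contract.

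For $i<n$, replace $G_i$ by $G_{i+1}$. The $i$-th increment now follows the steeper indifference curve of $t_{i+1}$, so it ends at a premium $P_i'\ge P_i$. Nonincreasing absolute risk aversion makes $k(P,R)$ nondecreasing in $P$. The mean slope on this increment is at least its final slope, which is $p(t_{i+1},k(P_i',R_i))\ge\sigma_{i+1}(0)$. Later increments follow higher, hence steeper, indifference curves of the same types as before. Profit therefore changes by at least $\ell_i(e_{i+1}-f_i)$, and optimality proves the claim. It follows that every $f_i$ is nonnegative.

*Claim 2:* $\ell_i\int_{G_i}v(\theta,K)\,d\mu\le2(K-1)(e_i-f_i)/\lambda_-$.

Assume $\mu(G_i)>0$ and let $A\ge t_i$ be the mean type in $G_i$. Then $\sigma_i\le p(A,K)$, and $\bar\sigma_i\ge A$ because $f_i\ge0$. Both $\ell_i-x$ and $\sigma_i(x)$ are nonincreasing, so Chebyshev's integral inequality gives

$$\sigma_i(0)-\bar\sigma_i=\frac1{\ell_i}\int_0^{\ell_i}(\ell_i-x)(-\sigma_i')\,dx\ \ge\ \lambda_-\big(1-p(A,K)\big)\frac{\ell_i}2\,\bar\sigma_i\ \ge\ \frac{\lambda_-\ell_i\,v(A,K)}{2(K-1)} .$$

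Since $v(\cdot,K)$ is concave, Jensen's inequality proves the claim.

By (1), $\bar P(\theta,R)-\theta R\le R\,v(\theta,K)$. Thus $\mathrm{SW}\le\sum_i\ell_i\int_{G_i}v(\theta,K)\,d\mu$. Claim 1 gives $\sum_i(e_i-f_i)\le e_1\le M(\mu)$, and Claim 2 finishes the proof. □

## Appendix B. The Extremal Distributions

The distributions below have atoms $\theta_1<\dots<\theta_N$ with tail masses $Q_i$. We do not normalize the masses, since ratios are unaffected. Welfare depends only on the vector of indemnities $R_i=R(\theta_i)$. The *threshold allocation* for this vector is given by Fact 1(ii) with $G_i=[\theta_i,1]$. It uses no other positive indemnities.

Each example is a family of economies with two properties, after a common rescaling of profit and welfare. First, no allocation beats the threshold allocation with the same vector by more than a uniform $o(1)$. Second, the profit of the threshold allocation and its welfare converge uniformly to continuous functions on a compact set.

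Every limit point of optimal vectors therefore maximizes the limit profit. This remains true when the feasible sets vary and converge in Hausdorff distance. So it suffices to compute in the limit.

### Appendix B.1. Rare Losses

Recall that $\psi$ is strictly concave, with $\psi(0)=0$, $\psi'(0)=K$ and $\psi'(L)=1$.

**Lemma 6.** *Let $k_1>\dots>k_J=1$ and $c_1,\dots,c_J>0$. There is a family of distributions whose types form $J$ consecutive groups, with limit profit and welfare*

$$\sum_iw_i\Big(\frac{\psi(R_i)}{k_{j(i)}}-R_i\Big),\qquad \sum_iw_i\,\varphi(R_i).$$

*Here $j(i)$ is the group of type $i$, and the weights $w_i>0$ of group $j$ sum to $c_j$.*

*Proof —* Split each $c_j$ with $j<J$ into pieces no larger than $c_J$, and leave $c_J$ whole. List the pieces in order as $w_1,\dots,w_N$. Put $r_i=\sum_{l\ge i}w_l/k_{j(l)}$ and $y_N=1$, and define

$$\frac{y_i}{y_{i+1}}=\frac{r_i-w_i}{r_{i+1}}=1-\frac{w_i}{r_{i+1}}\Big(1-\frac1{k_{j(i)}}\Big).$$

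This ratio lies in $(0,1)$, because $r_{i+1}\ge c_J\ge w_i$. Give the type $\theta_i=\eta y_i$ the mass $w_i/y_i$, and let $\eta\to0$. Backward induction shows that $y_iQ_i=r_i$.

Uniformly in $R$, we have $\bar P(\theta_i,R)=\theta_i\psi(R)+O(\eta^2)$. In particular, all premiums are $O(\eta)$. With $P_0=R_0=0$, the incentive and participation constraints give

$$P_i-P_{i-1}\le\theta_i\big(\psi(R_i)-\psi(R_{i-1})\big)+O(\eta^2),$$

with equality for the threshold allocation. Its revenue is therefore $\eta\sum_i(r_i-r_{i+1})\psi(R_i)+O(\eta^2)$, and claims cost $\eta\sum_iw_iR_i$. Divide by $\eta$. □

The largest maximizers of $\psi(R)-k_jR$ over $\mathcal S$ are nondecreasing in $j$. Hence, in the limit, an $\mathcal S$-optimal allocation gives each member of group $j$ a maximizer of this function over $\mathcal S$. If $k_j=\psi'(x_j)$, laissez-faire gives the group exactly $x_j$.

Since $\lambda_-\le-\psi''\le K\lambda_+$, we also have, for $R>0$,

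$$\psi(R)\ge\psi'(x)R\quad\Longrightarrow\quad R\le\Lambda x,\qquad \Lambda:=2K\lambda_+/\lambda_- .\tag{B.1}$$

**Proof of Proposition 1** — Take $J=2$ and $c_2=1$.

(i) Let $x(R)\in(0,R)$ solve $\psi'(x)=\psi(R)/R$. Choose $x$ slightly above $x(R)$ and set $k_1=\psi'(x)$. Under $\mathcal S=\{0,R\}$, everybody receives $R$. The limit welfare ratio is

$$\frac{(c_1+1)\varphi(R)}{c_1\varphi(x)+\varphi(L)} .$$

It tends to $\varphi(R)/\varphi(x(R))$ as $c_1\to\infty$ and $x\downarrow x(R)$. Since $\psi''(0)<0$, we have $x(R)\sim R/2$ as $R\to0$, so this ratio tends to 2.

(ii) Take $k_1=K$. Laissez-faire excludes group 1 in the limit and yields $\varphi(L)$. Selling $R$ to everybody has positive limit profit whenever $c_1<\varphi(R)/(R-\psi(R)/K)$. The supremum is therefore at least

$$\frac{\varphi(R)^2}{(R-\psi(R)/K)\,\varphi(L)} .$$

Let $R\to0$, and use $\varphi(R)\sim(K-1)R$ and $R-\psi(R)/K\sim\lambda(W_0-L)\,R^2/2$.

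(iii) Keep $k_1=K$ and take $c_1=\varphi(L)/[2(R-\psi(R)/K)]$. Give $R$ to group 1 and $L$ to group 2. The limit profit is $\varphi(L)/2>0$. The limit welfare exceeds $c_1\varphi(R)$, which tends to infinity as $R\to0$.

For the last assertion, fix $\delta>0$ and let $U'(W_0-L+x)$ be proportional to $e^{-x/L}+\delta Le^{-Lx}$. This function is log-convex, so absolute risk aversion decreases. As $L\to\infty$, we have $\psi(1)\to e(1+\delta)$, while $\psi'(x)\to e$ for each fixed $x>0$. Hence $x(1)\to0$ and $\limsup\varphi(x(1))\le e\delta$. The ratio $\varphi(1)/\varphi(x(1))$ from (i) eventually exceeds $(e-1)/(e\delta)$, and $\delta$ is arbitrary. □

**Proof of Theorem 3** — Take $x_j=2^{j-J}L$, $k_j=\psi'(x_j)$ and $c_j=1/\varphi(x_j)$. Limit laissez-faire welfare equals $J$.

By (B.1), a permitted indemnity $R>0$ goes only to groups with $x_j\ge R/\Lambda$. Concavity gives $\varphi(R)\le(K-1)R$ and $\varphi(x)\ge x\varphi(L)/L$. So this indemnity contributes at most

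$$\sum_{j:\,x_j\ge R/\Lambda}\frac{\varphi(R)}{\varphi(x_j)}\le\frac{2\Lambda(K-1)L}{\varphi(L)}=:\Lambda' .$$

Choose $J>n\Lambda'/\varepsilon$. The sets $\mathcal S$ with at most $n$ positive elements form a Hausdorff-compact family. The conclusion thus holds for all of them at once when $\eta$ is small enough. □

**Proof of Theorem 4(i)** — Take $J=2$, $c_2=1$, $k_1=\psi'(x)$ and $c_1=x^{-3/2}$, with $x$ small. With $n\ge2$ contracts, the limit optimum is the laissez-faire one. Its welfare $c_1\varphi(x)+\varphi(L)$ tends to infinity as $x\to0$.

Suppose the limit optimum with one contract sold $R>0$ to a member of group 1. Then $\psi(R)\ge k_1R$, since otherwise it would pay to drop that group. By (B.1), $R\le\Lambda x$. Profit would be at most $c_1(\psi(x)/k_1-x)+(K-1)\Lambda x=O(x^{1/2})$. This is less than the profit $\varphi(L)$ from serving group 2 alone. So group 1 is excluded, and the limit of $\mathrm{SW}_1$ is $\varphi(L)$. □

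### Appendix B.2. Large Risk Aversion

Here utility is CARA and $\lambda\to\infty$. By (A.1), the threshold allocation is the most profitable one for its vector. Its profit is $\sum_iQ_i\big(\bar P(\theta_i,R_i)-\bar P(\theta_i,R_{i-1})\big)$, where

$$\bar P(\theta,R)=\frac1\lambda\ln\frac{1-\theta+\theta e^{\lambda L}}{1-\theta+\theta e^{\lambda(L-R)}} .$$

**Proof of Theorem 4(ii)** — For $1\le i\le N$, with $N\ge2$, put $x_i=2^{i-N-1}L$ and $\theta_i=e^{-\lambda(L-x_i)}$. Let $Q_1=2/x_1$, and $Q_i=1/x_i$ for $i\ge2$. Uniformly in $R$, we have $\bar P(\theta_i,R)\to\min(x_i,R)$ and $\theta_iR\to0$.

With one contract, the best limit profit is 2 if everybody buys, and at most 1 otherwise. So everybody buys when $\lambda$ is large. For $R\le L/2$ and large $\lambda$, the marginal premium $p(\theta_1,k_R)$ is at least $\frac12e^{\lambda x_1}\theta_N$. This exceeds $\theta_N$, and hence the average cost of a marginal unit of indemnity. The insurer therefore chooses $R\ge L/2=x_N$. With $Q_{N+1}=0$,

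$$\mathrm{SW}_1\to\sum_i(Q_i-Q_{i+1})x_i\ge N/2 .$$

Now consider a limit optimum with $l\le n$ contracts. Let their indemnities be $0<\rho_1<\dots<\rho_l$ and their lowest buyers be $i_1<\dots<i_l$. With $\rho_0=0$, its profit is

$$\sum_hQ_{i_h}\big(\min(x_{i_h},\rho_h)-\min(x_{i_h},\rho_{h-1})\big).$$

Two contracts can earn $3-x_1/x_N>2$, so $l\ge2$. We claim that $\rho_h\le x_{i_h}$ whenever $i_h<N$. Otherwise take the first $h$ for which this fails, so that $\rho_{h-1}<x_{i_h}$.

- If $h<l$, lowering $\rho_h$ to $x_{i_h}$ leaves term $h$ unchanged and raises term $h+1$.
- If $h=l$, replacing $(i_l,\rho_l)$ by $(N,x_N)$ raises the last term from $1-Q_{i_l}\rho_{l-1}$ to $1-Q_N\rho_{l-1}$.

Both cases contradict optimality. Contract $h$ thus generates limit welfare at most $Q_{i_h}x_{i_h}$, and $\limsup\mathrm{SW}_n\le n+1$. Since $N$ is arbitrary, the ratio is unbounded. □

**Proof of Theorem 4(iii)** — The upper bound is Theorem 1. For the lower bound, fix $\kappa\in(0,\frac12)$ and $N\ge2$. Put $z_i=2^i\zeta$ with $\zeta>0$ small, $\theta_i=z_ie^{-\lambda L}$ and $Q_i=\kappa+1/z_i$.

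Describe indemnities by $y=e^{-\lambda R}$, whose range converges to $[0,1]$. Uniformly, $\lambda\bar P(\theta_i,R)\to\ln\frac{1+z_i}{1+z_iy}$ and $\lambda\theta_iR\to0$. With $y_0=1$, the limit profit is

$$\sum_i\int_{y_i}^{y_{i-1}}\frac{1+\kappa z_i}{1+yz_i}\,dy .$$

The integrand strictly decreases in $i$ when $y>\kappa$ and strictly increases when $y<\kappa$. So the laissez-faire limit is $y_1=\dots=y_{N-1}=\kappa$ and $y_N=0$.

A single contract with lowest buyer $i$ does best at $y=0$. It then earns $(1+\kappa z_i)\ln(1+z_i)/z_i=1-(\frac12-\kappa)z_i+O(z_i^2)$. For small $\zeta$, the unique best choice is $i=1$, so everybody receives $y=0$.

The masses are $1/(2z_i)$ for $i<N$ and $\kappa+1/z_N$ for $i=N$. As $\zeta\to0$, the limit of $\mathrm{SW}_1/\mathrm{SW}_\infty$ therefore tends to

$$\frac{(N-1)/2+1}{(1-\kappa)(N-1)/2+1}.$$

This tends to 2 as $N\to\infty$ and $\kappa\uparrow\frac12$. □
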